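# Minimax Risk of Clustered Rollout Designs for Causal Inference under Network Interference

Claude

*Autonomous unpublished manuscript*

## Abstract

A two-stage rollout selects some clusters and then gradually treats individuals inside them. Cortez-Rodriguez, Eichhorn and Yu bounded its error under $\beta$-order interactions in terms of the cut effect and the between-cluster variance of effects. We sharpen their bound and prove a matching lower bound over all adaptive rollouts and all estimators. When the between-cluster variance is allowed to be at least the level produced by a random partition, this gives the minimax risk in closed form. The constants are absolute for treatment budgets $p\le\min\{1/5,1/\beta\}$. A two-stage design with an explicit saturation is optimal, and the conflict between cutting few effects and balancing the clusters cannot be removed by a better design. We also show that if treatment may be withdrawn, the optimal extrapolation cost falls from $p^{-(2\beta-1)}$ to $p^{-\beta}$, still without knowledge of the network.

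## 1 Introduction

When one person's treatment changes another's outcome, comparing treated with untreated individuals does not reveal what a full launch would do. The quantity of interest is then the *total treatment effect* (TTE), the change in the mean outcome between treating nobody and treating everybody. It often has to be estimated on an unknown network, after treating only a fraction $p$ of the population.

If interactions have order at most $\beta$, a staggered rollout reduces this task to polynomial extrapolation, which is unstable for small $p$. Cortez-Rodriguez, Eichhorn and Yu (2025), henceforth CEY, shorten the extrapolation. They select a fraction $p/q$ of the $n_c$ clusters and treat a fraction $q$ of the selected individuals. Their main result (Theorem 4.4) bounds the variance by

$$
\mathbb I(q<1)\frac{q^3\beta^2Y_{\max}^2}{p^2n}\Big(\frac\beta q\Big)^{2\beta}(d^2+4\beta^3)+\frac{(q-p)\widehat V}{p(n_c-1)}+\mathbb I(q>p)\frac{2d^2Y_{\max}\widehat C}{n_c}. \tag{1}
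$$

Here $d$ is the maximum degree, $\widehat V$ is the between-cluster variance of effects, and $\widehat C$ is the cut effect, which also bounds the bias. We ask how much of this error is unavoidable.

**Related Work.** Rollout estimators that ignore the network are due to Yu et al. (2022) for $\beta=1$ and to Cortez et al. (2022) in general. The two-stage design and its bias formula are due to CEY. These papers do not give minimax lower bounds. When the network is known, Cortez-Rodriguez et al. (2023) and Eichhorn et al. (2024) obtain variances that scale as $p^{-\beta}$, and the former also prove a lower bound for Bernoulli designs. Cai et al. (2022) optimize saturations, and Viviano et al. (2023) optimize clusterings, for difference-in-means estimators.

Kandiros et al. (2026) and Karwa and Airoldi (2026) develop minimax theories over both designs and estimators, the latter including treatment budgets. Their experiments have one round, and their outcome classes are defined by exposure mappings rather than interaction order.

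Several of our tools are classical. Chebyshev spacing for extrapolation goes back to Hoel and Levine (1964). Our variance bounds use the spectral gap computed by Diaconis and Shahshahani (1981). Combining Poisson priors with extremal polynomials is a standard route to lower bounds for estimating the unseen (Wu and Yang, 2019; Polyanskiy and Wu, 2019). The additional difficulty here is that the experimenter decides adaptively how far to go in each cluster.

**Contributions.** Let $m$ be the cluster size. Let $V$, $C$ and $\sigma^2$ bound the between-cluster variance, the cut effect and the mean squared individual influence.

- We improve (1) with the same number of rounds. The degree factor becomes the mean squared influence, the growth $\beta^{2\beta}$ becomes $16^\beta$, and a factor $q/p$ disappears (Theorem 1).
- We determine the minimax risk, including its dependence on $\beta$ (Theorem 2). For fixed $\beta$ and $V\ge\sigma^2/m$, it has order
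$$
\min\Big\{\frac{\sigma^2}{np^{\kappa}},\ \ C^2+\frac{V}{pn_c}\Big(\frac{\sigma^2}{mV}\Big)^{1/\kappa}\Big\},\qquad \kappa=2\beta-1. \tag{2}
$$
- If treatment is reversible, the minimax risk is (2) with $\kappa=\beta$. A factorial second stage attains it (Theorem 4).

## 2 Preliminaries

There are $n$ individuals, and $\mathbf z\in\{0,1\}^n$ records who is treated. Individual $i$ has an unknown in-neighborhood $\mathcal N_i$. We use the model of CEY, with $\beta\ge2$ and outcomes observed without noise.

**Assumption 1 ($\beta$-Order Neighborhood Interference).** $Y_i(\mathbf z)=\sum_{S\subseteq\mathcal N_i,\,|S|\le\beta}c_{i,S}\prod_{j\in S}z_j$.

**Assumption 2 (Bounded Nonnegative Effects).** All $c_{i,S}\ge0$, and all $Y_i(\mathbf 1)\le Y_{\max}$.

As in Cortez et al. (2022), $d$ bounds both in-degrees and out-degrees. (CEY define $d$ by in-degrees, but their proof uses both.) Write $\bar Y=\frac1n\sum_iY_i$ and $c_S=\sum_ic_{i,S}$. From now on $S$ is nonempty, so

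$$\mathrm{TTE}=\bar Y(\mathbf 1)-\bar Y(\mathbf 0)=\tfrac1n\textstyle\sum_Sc_S .$$

The *influence* of $j$ is its Shapley share $L_j=\sum_{S\ni j}c_S/|S|$. Since $L_j\le dY_{\max}$ and the $L_j$ average to the TTE,

$$\hat\sigma^2:=\tfrac1n\textstyle\sum_jL_j^2\le dY_{\max}^2 .$$

The symbols $\lesssim$ and $\gtrsim$ hide absolute constants only.

## 3 Two-Stage Rollout Designs

Fix a partition $\Pi$ into $n_c\ge2$ clusters of size $m$. Throughout, $pn$ is an integer and $pn\ge4\beta^2$.

**Definition (Two-Stage Design).** Choose $q\in[p,1]$ with $pn_c/q$ an integer.

**Stage 1:** Let $\mathcal U$ be the union of $pn_c/q$ uniformly chosen clusters, and put $u=|\mathcal U|=pn/q$.

**Stage 2:** Order $\mathcal U$ uniformly at random. Only the first $pn$ individuals may be treated.

**Example 1 (Chebyshev Rollout).** For $t=0,\dots,\beta$, let $\mathbf z^t$ treat the first $k_t=\lceil pn\sin^2(\pi t/2\beta)\rceil$ individuals. With $\ell_t$ the Lagrange basis polynomials for the nodes $k_0,\dots,k_\beta$, set

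$$\widehat{\mathrm{TTE}}=\frac qp\sum_{t=1}^\beta\ell_t(u)\big(\bar Y(\mathbf z^t)-\bar Y(\mathbf 0)\big). \tag{3}$$

Equally spaced nodes would give the estimator of CEY.

**Example 2 (Factorial Design).** Let $h=\lfloor pn/\beta\rfloor$, and split the first $\beta h$ individuals into $\beta$ consecutive groups of size $h$. For each $I\subseteq[\beta]$, run a round $\mathbf z^I$ that treats exactly the groups in $I$. Set

$$\widehat{\mathrm{TTE}}=\frac qp\sum_{\varnothing\ne J\subseteq[\beta]}\gamma_{|J|}\sum_{I\subseteq J}(-1)^{|J\setminus I|}\bar Y(\mathbf z^I),\qquad \gamma_j=\binom{u/h}{j}\Big/\binom\beta j . \tag{4}$$

This design withdraws treatment, but it never treats more than $pn$ distinct individuals.

Neither estimator uses the network. Call $S$ *cut* if it meets two or more clusters. Following CEY, define

$$\bar L_\pi=\frac1m\sum_{S\subseteq\pi}c_S\quad(\pi\in\Pi),\qquad \widehat V=\frac1{n_c}\sum_\pi\bar L_\pi^2-\Big(\frac1{n_c}\sum_\pi\bar L_\pi\Big)^2,\qquad \widehat C=\frac1n\sum_{S\text{ cut}}c_S .$$

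## 4 Theoretical Results

All proofs are in Appendix A. The cost of extrapolating from saturation $q$ is measured by

$$\Lambda(q)=\beta^{-2}(4/q)^{2\beta-1}.$$

**Theorem 1.** *Estimator (3) has bias in $[-\widehat C,0]$, and it is unbiased if $q=p$. Its variance is at most*

$$
\mathbb I(q<1)\,K_q\,\frac qp\,\frac{\Lambda(q)\hat\sigma^2}{n}+\frac{2(q-p)\widehat V}{p(n_c-1)}+2\,\mathbb I(q>p)\min\Big\{\widehat C^2,\frac{4dY_{\max}\widehat C}{n_c}\Big\},
$$

*where $K_q=144\min\{(1-q)^{-3},\beta^4\}$.*

The first term is at most $36(4/\beta)^{2\beta}p/(qd)$ times the first term of (1). The third is at most $2\widehat C^2$, so the resulting bound on the mean squared error does not involve $d$. We have not optimized numerical constants, and for small $\beta$ and $d$ the bound (1) can be numerically smaller.

We now compare this design with all others. A *procedure* runs any finite number of rounds and then outputs an estimate. It may randomize, and it may choose each assignment after seeing every individual outcome from earlier rounds. It treats at most $pn$ distinct individuals. It is *monotone* if it never withdraws treatment.

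Let $\mathcal M$ consist of all networks and outcome models that satisfy Assumptions 1 and 2 together with

$$\hat\sigma^2\le\sigma^2,\qquad\widehat V\le V,\qquad\widehat C\le C.$$

Procedures know $\Pi$, $\beta$ and these bounds, but not the network. Let $R_{\rm mon}$ be the infimum over monotone procedures of $\sup_{\mathcal M}\mathbb E(\widehat{\mathrm{TTE}}-\mathrm{TTE})^2$. Define

$$\mathcal R(A,\kappa)=\frac V{n_c}\Big[\Big(1+\frac{\beta A}V\Big)^{1/\kappa}-1\Big]+\min\Big\{C^2,\frac A{n_c}\Big\}.$$

**Theorem 2.** *Suppose that $p\le1/5$, $pn_c$ is an integer, $n_c\ge\beta$, $m\ge2\beta$, and*

$$\sigma^2/m\le V\le Y_{\max}^2\le\sigma^2,\qquad 0\le C\le Y_{\max}.$$

*Put $A=\sigma^2\Lambda(p)/m$ and $\kappa=2\beta-1$. Then*

$$e^{-8\beta p}\,\mathcal R(A,\kappa)\ \lesssim\ R_{\rm mon}\ \lesssim\ \mathcal R(A,\kappa).$$

*The Chebyshev rollout attains the upper bound with the following $q$. If $A\le n_cC^2$ or $\beta A\le V$, take $q=p$. Otherwise let $q_*=p(1+\beta A/V)^{1/\kappa}$. Take the smallest allowed $q\ge q_*$ if $q_*\le1/4$, and take $q=1$ if $q_*>1/4$.*

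The lower bound rests on effects that are nearly invisible until a cluster passes a certain saturation. The budget limits how many clusters can pass it. To obtain the right dependence on $\beta$, we superimpose such effects at about $\log_2\beta$ different saturations.

For fixed $\beta$, the bracket in $\mathcal R$ has order $\min\{A/V,(A/V)^{1/\kappa}\}$. This gives the following.

**Corollary 3.** *Under the hypotheses of Theorem 2, $R_{\rm mon}$ equals (2) up to factors depending only on $\beta$.*

Thus clustering helps only when both its squared cut effect and its imbalance term fall below the unclustered risk $\sigma^2/(np^{2\beta-1})$. In that case an optimal saturation has order $(\sigma^2/mV)^{1/(2\beta-1)}$, whatever the budget. The two clustering objectives identified by CEY are therefore intrinsic to the problem, and the second entry of (2) says how to weigh them.

**Remark (Sparse networks).** The lower bound of Theorem 2 uses only networks with degrees $\lesssim\beta+(\sigma^2/Y_{\max}^2)\log n$. Suppose the constraint on $\hat\sigma^2$ is replaced by a degree bound $d$, where $d$ exceeds a large multiple of $\beta+\log n$ and $V\ge dY_{\max}^2/m$. Since $\mathcal R$ is concave in $A$, the theorem then holds with $\sigma^2=dY_{\max}^2$, up to a factor $\log n$ in the lower bound.

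**Remark (Scope).** The factor $e^{-8\beta p}$ is an absolute constant when $\beta p\le1$. Some factor of this kind is needed, since the proof of Theorem 1 allows $\Lambda(q)$ to be replaced by $\Lambda(q)(1-q/2)^{2\beta}$. The level $\sigma^2/m$ is the order of between-cluster variance that a random partition can already produce. Below it, our upper bounds remain valid, but we do not claim that they are optimal.

### 4.1 The Reversible Setting

Cortez et al. (2022) note that monotonicity need not be imposed when treatments are temporary. Let $R_{\rm rev}$ be the minimax risk over all procedures, monotone or not.

**Theorem 4.** *Estimator (4) satisfies Theorem 1 with the first variance term replaced by*

$$6\beta^2\,\frac qp\Big(\frac eq\Big)^\beta\frac{\hat\sigma^2}n .$$

*Under the hypotheses of Theorem 2, with $A=\sigma^2/(\beta mp^\beta)$,*

$$\mathcal R(A,\beta)\ \lesssim\ R_{\rm rev}\ \lesssim\ \beta^3e^\beta\,\mathcal R(A,\beta).$$

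*In particular, $R_{\rm rev}$ equals (2) with $\kappa=\beta$, up to factors depending only on $\beta$.*

At $q=p$, estimator (4) is unbiased. Using $2^\beta$ rounds and no network information, it achieves the $p^{-\beta}$ scaling of estimators that use the network. By Theorem 2, no monotone procedure can do so in general.

## A Proofs

### Theorem 1

We use the spectral gap of random transpositions (Diaconis and Shahshahani, 1981) in the following form. Let $f$ be a function of a uniformly random ordering of $u$ items, and let $f^{jj'}$ be its value after $j$ and $j'$ are swapped. Then

$$\operatorname{Var}f\le\frac1{2u}\sum_{j<j'}\mathbb E(f-f^{jj'})^2. \tag{5}$$

**Lemma 5.** *Suppose $\widehat{\mathrm{TTE}}=\frac q{pn}\sum_{S\subseteq\mathcal U}c_S\varphi_S$, where $\varphi_S$ depends only on the positions of the members of $S$. Suppose also that $\mathbb E[\varphi_S\mid\mathcal U]=1$ and $|S|^2\,\mathbb E[\varphi_S^2\mid\mathcal U]\le\Phi$. Then Theorem 1 holds for this estimator with first variance term $4\Phi q\hat\sigma^2/(pn)$. That term may be dropped if all $\varphi_S\equiv1$.*

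*Proof.* Condition on $\mathcal U$ and let $f=\sum_{S\subseteq\mathcal U}c_S\varphi_S$. A swap preserves the law of the ordering and affects only sets containing $j$ or $j'$. Minkowski's inequality gives $\|f-f^{jj'}\|_2\le2\sqrt\Phi(L_j+L_{j'})$. By (5), $\operatorname{Var}(f\mid\mathcal U)\le4\Phi\sum_{j\in\mathcal U}L_j^2$. Averaging over $\mathcal U$ and rescaling gives the first term.

Put $\varrho=p/q$. Then

$$\mathbb E[\widehat{\mathrm{TTE}}\mid\mathcal U]=\frac1{\varrho n_c}\sum_{\pi\subseteq\mathcal U}\bar L_\pi+Z,\qquad Z=\frac1{\varrho n}\sum_{S\text{ cut}}c_S\,\mathbb I(S\subseteq\mathcal U).$$

This equals the TTE if $q=p$. In general, the first summand is the mean of a simple random sample and has variance $(q-p)\widehat V/(p(n_c-1))$. A set meeting $k\ge2$ clusters lies in $\mathcal U$ with probability at most $\varrho^k$. This proves the bias claim and shows that $\|Z\|_2\le\widehat C$.

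Next, generate $\mathcal U$ from a random ordering of the clusters. The sets meeting two given clusters have total weight at most $2mdY_{\max}$. For a set meeting $k$ clusters, the expected number of swaps that change $\mathbb I(S\subseteq\mathcal U)$ is at most $2k\varrho^k(1-\varrho)n_c$. For $k\ge 2$ this is at most $4\varrho^2n_c$. Cauchy–Schwarz and (5) give

$$\operatorname{Var}Z\le\frac1{2n_c}\cdot\frac{2mdY_{\max}}{\varrho^2n^2}\cdot n\widehat C\cdot4\varrho^2n_c=\frac{4dY_{\max}\widehat C}{n_c}.$$

The lemma follows from the law of total variance and $\operatorname{Var}(X+Z)\le2\operatorname{Var}X+2\operatorname{Var}Z$. ∎

*Proof of Theorem 1.* Let $x_t=pn\sin^2(\pi t/2\beta)$. Then

$$|x_t-x_s|=pn\Big|\sin\frac{\pi(t-s)}{2\beta}\sin\frac{\pi(t+s)}{2\beta}\Big|\ge\frac{pn(t-s)^2}{\beta^2}\ge4(t-s)^2, \tag{6}$$

so the nodes $k_t$ are distinct. Estimator (3) has the form in Lemma 5, with

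$$\varphi_S=\sum_t\ell_t(u)\,\mathbb I(S\text{ lies among the first }k_t).$$

The indicator has mean $\binom{k_t}{|S|}/\binom u{|S|}$, a polynomial in $k_t$ of degree at most $\beta$. Hence $\mathbb E[\varphi_S\mid\mathcal U]=1$. If $q=1$ then $\varphi_S\equiv1$, so assume $q<1$.

*Lagrange weights.* Write $y=2/q-1=\cosh\zeta$, so that $\tanh(\zeta/2)=\sqrt{1-q}$. Let $T_\beta$ be the Chebyshev polynomial, and set

$$B=\frac{T_\beta(y)}\beta\min\{(1-q)^{-1/2},2\beta\}.$$

We have $B\ge2$, because $\cosh\beta\zeta\ge\max\{1,\beta\zeta\}$ and $\tanh(\zeta/2)\le\zeta/2$.

Rescaled to $[-1,1]$, the points $x_t$ are the roots of $\Omega(v)=(v^2-1)T_\beta'(v)/\beta$, and $|\Omega'|\ge\beta$ at each root. Their Lagrange weights at $u$ are therefore bounded in absolute value by

$$\frac{\Omega(y)}{\beta(y-1)}=\frac{\sinh\beta\zeta}{\beta\tanh(\zeta/2)}\le B.$$

Here we used $\tanh\beta\zeta\le\min\{1,2\beta\tanh(\zeta/2)\}$.

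Rounding the nodes up does not increase the numerators of these weights. By (6) and Wallis' product, it multiplies each denominator by at least $\prod_{r\ge1}(1-1/(4r^2))^2>2/5$. So $|\ell_t(u)|\le5B/2$.

*Partial sums.* The nonzero values of $\varphi_S$ are among the numbers $P_t(u)$, where $P_t=\sum_{s\ge t}\ell_s$ and $1\le t\le\beta$. We argue as in the Chebyshev–Markov–Stieltjes inequalities. By Rolle's theorem, $P_t'$ vanishes in each of the $\beta-1$ gaps between nodes other than $(k_{t-1},k_t)$. These are all its zeros, and they are simple. Hence $P_t(u)-1$ has sign $(-1)^{\beta-t}$. Since $P_0\equiv1$ and the signs alternate,

$$|P_t(u)-1|\le|P_{t-1}(u)-P_t(u)|=|\ell_{t-1}(u)|.$$

Thus $|\varphi_S|\le1+5B/2\le3B$.

*Conclusion.* We have $\varphi_S\neq0$ with probability at most $q^{|S|}$. For $k\le\beta$, also $kq^{(k-1)/2}\le\min\{\beta,2/(1-q)\}$. Finally, $T_\beta(y)\le2^{\beta-1}y^\beta$ gives $qT_\beta(y)^2/\beta^2\le\Lambda(q)(1-q/2)^{2\beta}$. Lemma 5 therefore applies with $\Phi=K_q\Lambda(q)/4$. ∎

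### Theorems 2 and 4: Upper Bounds

*The factorial estimator.* By inclusion–exclusion, (4) has the form in Lemma 5. Here $\varphi_S=\gamma_j$ if $S$ lies in the union of the groups and meets exactly $j$ of them, and $\varphi_S=0$ otherwise.

Let $N_{k,j}$ count the $k$-subsets of $j$ given groups that meet all $j$ groups. The identity $\binom{Dh}k=\sum_j\binom DjN_{k,j}$ holds for all positive integers $D$, hence for all real $D$. Taking $D=u/h$ gives $\mathbb E[\varphi_S\mid\mathcal U]=1$.

Since $D\ge\beta$, we have $0<\gamma_1\le\dots\le\gamma_\beta$. Using $\beta h\ge pn(1-1/(4\beta))$,

$$\mathbb E[\varphi_S^2\mid\mathcal U]\le\gamma_\beta\le\Big(\frac{eu}{\beta h}\Big)^\beta\le\frac43\Big(\frac eq\Big)^\beta .$$

Lemma 5 now gives the first claim of Theorem 4.

*Choice of $q$.* For the rest of the appendix, use the following notation.

| Setting | $\Gamma(x)$ | $\kappa$ |
|---|---|---|
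| monotone | $\Lambda(x)$ | $2\beta-1$ |
| reversible | $x^{-\beta}/\beta$ | $\beta$ |

In both settings $\Gamma(x)\propto x^{-\kappa}$, $\beta\le\kappa<2\beta$ and $A=\sigma^2\Gamma(p)/m$. Put

$$\omega=\beta A/V,\qquad\psi=(1+\omega)^{1/\kappa}-1,$$

so that $q_*=p(1+\psi)$. Choose $q$ as in Theorem 2. For $q\le1/4$, the mean squared error is

$$\lesssim\frac A{n_c}\Big(\frac pq\Big)^{\kappa-1}+\Big(\frac qp-1\Big)\frac V{n_c}+\mathbb I(q>p)\,C^2,$$

with an extra factor $\beta^3e^\beta$ in the reversible setting.

If $A\le n_cC^2$ or $\omega\le1$, then $q=p$ and this bound is $A/n_c$. That is at most $3\mathcal R$, because $\omega\le1$ implies $\psi\ge\log(1+\omega)/\kappa\ge A/(3V)$.

Otherwise $C^2\le\mathcal R$ and $\psi\ge1/(3\beta)\ge1/(3n_c)$. Suppose first that $q_*\le1/4$. We select $\lfloor n_c/(1+\psi)\rfloor\ge4pn_c$ clusters, so $q\in[q_*,1/4]$. Then

$$\frac qp-1\le2\psi+\frac{2(1+\psi)}{n_c}\le9\psi,\qquad A\Big(\frac pq\Big)^{\kappa-1}\le\frac{A(1+\psi)}{1+\omega}\le\frac{V(1+\psi)}\beta\le4V\psi .$$

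If $q_*>1/4$, use (3) with $q=1$ in both settings. Its mean squared error is $\lesssim C^2+V/(pn_c)$, and $p\le1/5$ gives $\psi\ge1/(20p)$. ∎

### Theorems 2 and 4: Lower Bounds

Write $R$ for the minimax risk in the setting under consideration. We use three elementary facts.

**(F1)** If $Z$ is a sum of independent variables of kurtosis at most 4, then $\Pr\big((Z-y)^2\ge\frac12\operatorname{Var}Z\big)\ge1/36$ for every $y$.

Indeed, $Z$ also has kurtosis at most 4, so $\|Z-y\|_4\le\sqrt3\|Z-y\|_2$, and the Paley–Zygmund inequality applies. The hypothesis covers Poisson variables of mean at least 1, and random signs with mean in $[-\frac12,\frac12]$.

**(F2)** The squared Hellinger distance $\mathrm H^2(f,g)=\sum(\sqrt f-\sqrt g)^2$ is subadditive over products, and total variation is at most $\mathrm H$. For Poisson laws with means $\lambda,\lambda'$, we have $\mathrm H^2\le(\sqrt\lambda-\sqrt{\lambda'})^2$.

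**(F3)** Let a random sign have mean $M$. After one observation with conditional laws $f_\pm$, its posterior mean $M'$ satisfies $\mathbb E(M'-M)^2\le2\mathrm H^2(f_+,f_-)$.

Indeed, if $f$ is the marginal law, then $M'-M=(1-M^2)(f_+-f_-)/(2f)$ and $4f\ge(1-M^2)(f_++f_-)$. The expectation is thus at most $\sum(f_+-f_-)^2/(f_++f_-)\le2\mathrm H^2$.

#### Priors

Fix $c_0=10^{-4}$. For $a\in[1/n,Y_{\max}^2/\sigma^2]$, put $w=c_0\sigma/\sqrt a$. Then $a\le1$, $w^2a=c_0^2\sigma^2$ and $wa\le c_0Y_{\max}$. Unless stated otherwise $a=Y_{\max}^2/\sigma^2$, in which case $wa=c_0Y_{\max}$ and $na\ge n_c\ge2$.

A *rate* is a polynomial $\lambda(t)=\sum_{k=1}^\beta\alpha_k\binom t{k-1}$ with all $\alpha_k\ge0$. A *layer* with this rate lives on a *pool* of $b$ individuals. It places an independent Poisson$(\alpha_k)$ number of *terms* on each $k$-subset of the pool. Its mean number of terms per individual is

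$$\bar\lambda=\frac1b\sum_k\alpha_k\binom bk=\frac1b\sum_{t=0}^{b-1}\lambda(t).$$

Each of our priors has finitely many layers, and each layer has two rates $\lambda_\pm$. The prior draws a vector $\theta$ with one sign per layer. It then draws the layers independently, using the rates selected by $\theta$.

To obtain outcomes, fix $\lfloor na\rfloor$ disjoint blocks of $\lfloor1/a\rfloor$ individuals, and give each block $1/(2c_0)$ slots. Place the terms in distinct slots uniformly at random. A term on $S$ adds $w/\lfloor1/a\rfloor$ to $c_{i,S}$ for every $i$ in its block. Baseline outcomes are zero. Then $Y_i\le wa/c_0\le Y_{\max}$, and $c_S$ is $w$ times the number of terms on $S$. We define $c_S$ in this way even if the slots run out.

Let $\nu_j$ be the sum of $\bar\lambda$ over the layers whose pool contains $j$. Call the prior *admissible* if, for every $\theta$:

- $\nu_j\le4a$ for all $j$;
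- the numbers $\mathbb E[\bar L_\pi\mid\theta]$ lie in an interval of length $2c_0\sqrt V$;
- $\mathbb E[\widehat C\mid\theta]\le2c_0C$.

Write $\tau(\theta)=\mathbb E[\mathrm{TTE}\mid\theta]=\frac wn\sum_j\nu_j$.

#### Reduction to counts

List the individuals in the order in which they are first treated, breaking ties by index. Suppose an individual is added after $t$ others from some layer's pool. The newly completed subsets have not been examined before, so the number of terms they carry is a fresh Poisson variable with mean $\lambda(t)$.

We may therefore attach to each layer a sequence $\xi(0),\xi(1),\dots$ of counts, independent given $\theta$, with $\xi(t)\sim\text{Poisson}(\lambda(t))$. A *count procedure* adaptively picks at most $pn$ individuals. At each pick it reads the next count of every layer whose pool contains that individual.

A count procedure can simulate any monotone procedure. It assigns the newly completed terms to uniformly random unused slots, and this determines all outcomes. If all terms of the prior have the same size, it can also simulate a reversible procedure. In that case, given the counts, the new terms are uniformly distributed over the newly completed subsets of that size, whatever $\theta$ is.

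We stop the simulation with output 0 if it would exceed the slots or the budget. This never happens when the prior produces a model in $\mathcal M$. In the reversible setting, every prior below has terms of a single size.

**Lemma 6.** *We have $R\gtrsim\sigma^2/n$. Moreover, suppose that under some admissible prior every count procedure satisfies $\Pr(|\widehat{\mathrm{TTE}}-\tau(\theta)|\ge\Delta)\ge1/72$. Then $R\gtrsim\Delta^2$.*

*Proof.* Consider an admissible prior and condition on $\theta$.

- There are at least $na/(4c_0)$ slots, and the expected number of terms is at most $4an$.
- $L_j$ has mean $w\nu_j$ and variance at most $w^2\nu_j$. Hence $\mathbb E\hat\sigma^2\le20c_0^2\sigma^2$.
- $\operatorname{Var}\bar L_\pi\le4w^2a/m\le4c_0^2V$. Hence $\mathbb E\widehat V\le5c_0^2V$.
- The number of terms containing $j$ is Poisson with mean at most $4\beta a$. By Chernoff's bound, it exceeds $8\beta a+\log(n/c_0)$ with probability at most $c_0/n$.

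Let $\mathcal G$ be the event that the slots suffice, the model lies in $\mathcal M$, and all out-degrees are at most $8\beta+a^{-1}\log(n/c_0)$. In-degrees are at most $\beta/(2c_0)$ by construction. Markov's inequality and a union bound give $\Pr(\mathcal G^c)\le20c_0<1/144$.

For the first claim, take one layer on $[n]$ with $\lambda_\pm\equiv a$. Given the data, the number of terms on individuals who were never treated is Poisson with mean at least $(1-p)na\ge1$. By (F1),

$$R\ge\Big(\frac1{36}-\frac1{144}\Big)\frac{(1-p)w^2a}{2n}\gtrsim\frac{\sigma^2}n .$$

For the second claim, $\mathbb E(\mathrm{TTE}-\tau)^2\le4w^2a/n\le\sigma^2/n$. Therefore

$$R\ge\mathbb E\big[(\widehat{\mathrm{TTE}}-\mathrm{TTE})^2;\mathcal G\big]\ge\tfrac12\mathbb E\big[(\widehat{\mathrm{TTE}}-\tau)^2;\mathcal G\big]-\frac{\sigma^2}n\ge\frac{\Delta^2}{288}-\frac{\sigma^2}n .$$

The first claim absorbs the last term. ∎

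The next lemma builds layers whose sign is hard to detect below saturation $x$.

**Lemma 7.** *Let $b\ge2\beta$, $s,x\in(0,1]$ and $\delta>0$. In each case below there are rates $\lambda_\pm=\lambda^0+\lambda^1_\pm$, where $\lambda^0$ and $\lambda^1_\pm$ are rates with $\bar\lambda^0=sa$ and $w\bar\lambda^1_\pm\le\delta$, such that*

$$\Big(\sqrt{\lambda_+(t)}-\sqrt{\lambda_-(t)}\Big)^2\le\frac{4\delta^2}{s\,c_0^2\sigma^2\,x\,\Gamma_*(x)}\qquad\text{for integers }0\le t\le xb-1. \tag{7}$$

1. *$\Gamma_*=\Lambda$, provided $x\le1/4$. Here $\lambda^0$ is constant and $w(\bar\lambda_+-\bar\lambda_-)\ge e^{-3\beta x}\delta/6$.*
2. *$\Gamma_*(x)=\beta^{-2}x^{1-2\beta}$. Here $w(\bar\lambda_+-\bar\lambda_-)=\delta$.*
3. *$\Gamma_*(x)=x^{-\beta}/\beta$. Here $w(\bar\lambda_+-\bar\lambda_-)=\delta$, and all terms have size $\beta$.*

*Proof.* We use $(\sqrt\lambda-\sqrt{\lambda'})^2\le(\lambda-\lambda')^2/(4\min\{\lambda,\lambda'\})$.

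The rate $G(t)=\beta\binom t{\beta-1}/\binom{b-1}{\beta-1}$ has $\bar G=1$, and $G(t)\le\beta x^{\beta-1}$ for $t\le xb-1$. In case 2, take $\lambda_-=\lambda^0=sa$. In case 3, take $\lambda_-=\lambda^0=saG$. In both, $\lambda_+=\lambda_-+\delta G/w$ satisfies (7).

For case 1, factor

$$g(t)=T_{\beta-1}\Big(\frac{2t}{xb}-1\Big)=\frac12\Big(\frac4{xb}\Big)^{\beta-1}\prod_{i=1}^{\beta-1}(t-t_i),\qquad 0<t_i<xb.$$

Let $g^+$ be the same expression with $t+t_i$ in place of $t-t_i$. Both $g^+\pm g$ have nonnegative coefficients. They are rates, since each power of $t$ is a nonnegative combination of the binomials $\binom tk$.

Put $E=(4/x)^{\beta-1}/(2\beta)$ and $x'=x+1/b\le1/2$. Compare sums with integrals, using $|g|\le1$ on $[0,xb]$. This gives

$$\overline{g^+}\le E(1+x)^\beta\le Ee^{\beta x},\qquad \bar g\ge E(1-x')^\beta-x'\ge\tfrac12Ee^{-2\beta x-1}.$$

The last step uses $E2^{-\beta}\ge1$, $1-x'\ge e^{-2x'}$ and $b\ge2\beta$.

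Take $\lambda_\pm=sa+\eta(g^+\pm g)$ with $\eta=\delta/(2wEe^{\beta x})$. Then $w\bar\lambda^1_\pm\le2w\eta\overline{g^+}\le\delta$, and the gap $2w\eta\bar g$ is at least $e^{-3\beta x}\delta/(2e)$. The left side of (7) is at most $\eta^2/(sa)$, and $16E^2=x\Lambda(x)$ gives (7). ∎

In Steps 1 and 2 we use case 1 in the monotone setting and case 3 in the reversible setting, so that $\Gamma_*=\Gamma$. All thresholds in these steps satisfy $x\le5p/4\le1/4$. The gap in Lemma 7 is then at least $\rho\delta$, where $\rho=e^{-4\beta p}/6$ in the monotone setting and $\rho=1$ in the reversible setting.

#### Step 1: $R\gtrsim\rho^2\min\{C^2,A/n_c\}$

By Lemma 6 we may assume $C^2\ge\sigma^2/n$. In the reversible setting, take $a=C^2/\sigma^2$ for this step only, so that $wa=c_0C$. Use one layer on $[n]$ with a uniform sign and

$$s=1,\qquad x=p,\qquad\delta=c_0\min\big\{C,\tfrac14\sqrt{A/n_c}\big\}.$$

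We check admissibility. Since $\delta\le wa$, we have $\nu_j\le2a$. All clusters have the same mean effect. In the monotone setting $\lambda^0$ produces only singletons, so the expected cut effect is at most $\delta$. In the reversible setting it is at most $wa+\delta\le2c_0C$.

A count procedure reads at most the first $pn$ counts. By (7) and (F2), their laws under the two signs are within total variation $1/2$. The two values of $\tau$ differ by at least $\rho\delta$. So the estimate misses $\tau$ by at least $\rho\delta/2$ with probability at least $1/4$, and Lemma 6 applies.

#### Step 2: $R\gtrsim\rho^2(V/n_c)\min\{1,\psi\}$

*The prior.* Set

$$\varepsilon=\min\Big\{\frac14,\frac{\log(e+\omega)}\kappa\Big\},\qquad v=\frac{V\omega}{e+\omega}=\frac{\beta A}{e+\omega}.$$

Note that $\beta\varepsilon\ge1/2$ and $v\le V$. For every cluster $\pi$ and every integer $r\ge0$ with $2^r\le\beta$, take a layer $(\pi,r)$ on the pool $\pi$. Give it an independent uniform sign and parameters

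$$x_r=p(1+\varepsilon)e^{-(2^r-1)/\beta},\qquad s_r=2^{-r},\qquad\delta_r^2=c_0^3v2^r/\beta .$$

No term is cut, $\sum_rs_r\le2$, and $\sum_r\delta_r\le2c_0\sqrt V\le2wa$. So the prior is admissible.

*Few signs are revealed early.* Since $(1+\varepsilon)^\kappa\le e+\omega$ and $\kappa\ge\beta$,

$$\sigma^2\Gamma(x_r)/m\ge(v/\beta)e^{2^r-1}.$$

By (7), the first $\lfloor x_rm\rfloor$ counts of layer $(\pi,r)$ have $\mathrm H^2\le4c_04^re^{1-2^r}$ between the two signs. Let $M_{\pi,r}$ be the posterior mean of the sign given these counts. By (F3) and Markov's inequality,

$$\mathbb E\sum_{\pi,r}2^r\,\mathbb I\big(|M_{\pi,r}|>\tfrac12\big)\le32c_0n_c\sum_{r\ge0}8^re^{1-2^r}\le256c_0n_c .$$

With probability at least $1/2$, the sum inside the expectation is therefore at most $n_c/10\le\beta\varepsilon n_c/5$.

*Many layers stay below their thresholds.* For every $y\ge0$,

$$\sum_{r:\,y\le x_r}2^r\ge\frac\beta2\Big(1-\frac y{x_0}\Big). \tag{8}$$

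This is trivial if $y>x_0$. Otherwise let $r$ be the largest index in the sum. If it is the last index overall, then $2^r>\beta/2$. If not, then $y>x_{r+1}\ge x_0(1-2^{r+1}/\beta)$. Either way (8) follows.

Let $y_\pi$ be the fraction of $\pi$ that the procedure eventually picks. These fractions average to at most $p$. Summing (8) over clusters gives

$$\sum_{(\pi,r):\,y_\pi\le x_r}2^r\ge\frac{\beta\varepsilon n_c}{2(1+\varepsilon)}\ge\frac25\beta\varepsilon n_c .$$

Let $\mathcal A$ be the set of layers with $y_\pi\le x_r$ and $|M_{\pi,r}|\le1/2$. With probability at least $1/2$, we have $\sum_{\mathcal A}2^r\ge\beta\varepsilon n_c/5$.

*The posterior.* Condition on the procedure's randomness, on every count it reads, and on the first $\lfloor x_rm\rfloor$ counts of every layer. These determine $\mathcal A$. The likelihood factorizes over layers, because each pick depends only on that randomness and on earlier counts. So the signs remain independent, and those in $\mathcal A$ have means $M_{\pi,r}$.

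Condition also on the signs outside $\mathcal A$. On the event above, the conditional variance of $\tau(\theta)$ is at least

$$\frac34\sum_{\mathcal A}\Big(\frac{\rho\delta_r}{2n_c}\Big)^2\gtrsim\frac{\rho^2v\varepsilon}{n_c}.$$

By (F1) and Lemma 6, $R\gtrsim\rho^2v\varepsilon/n_c$. Treating $\omega\ge1$ and $\omega<1$ separately gives

$$v\varepsilon\ge\frac V{16}\min\Big\{1,\frac{\log(1+\omega)}\kappa\Big\}\ge\frac V{32}\min\{1,\psi\}.$$

#### Step 3: $R\gtrsim V\psi/n_c$ when $\psi\ge10^5$

*The prior.* Use case 2 of Lemma 7 in the monotone setting and case 3 in the reversible setting. Define $x$ by $\Gamma_*(x)=mV/\sigma^2$. Since $mV/\sigma^2\ge1$, we have $x\le1$. In the two settings, respectively, $\omega=\beta(4x/p)^\kappa$ and $\omega=\beta(x/p)^\kappa$. Hence

$$\psi\le\omega^{1/\kappa}\le6x/p .$$

Put one layer on each cluster, with this $x$, $s=1$ and $\delta=c_0\sqrt V$. Any law for the signs gives an admissible prior. We have $\tau(\theta)=\tau_0+\delta\bar\theta/2$, where $\tau_0$ is a constant and $\bar\theta$ is the average sign.

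Let $\mu^2=x/(100pn_c)$, so $\mu\le1/10$. Let $Q_0$ and $Q_\mu$ be the laws of the data when the signs are independent with means $0$ and $\mu$.

*The two laws are close.* Work under the uniform prior, and let $M_\pi$ be the final posterior mean of $\theta_\pi$. The running posterior mean is a martingale bounded by 1. It moves only when the procedure picks from $\pi$.

By (7) and (F3), each of the first $\lfloor xm\rfloor$ picks in a cluster has conditional expected squared increment at most $8/(xm)$. By optional stopping, all later picks in $\pi$ together contribute at most the probability that such a pick occurs. There are at most $pn$ picks, and at most $pn/(xm)$ clusters receive a later one. Therefore

$$\sum_\pi\mathbb E_0M_\pi^2\le\frac{9pn}{xm}=\frac{9pn_c}x .$$

The posterior is a product, so $dQ_\mu/dQ_0=\prod_\pi(1+\mu M_\pi)$. Using $\mathbb E_0M_\pi=0$ and $-\log(1+y)\le-y+y^2$ for $|y|\le1/2$,

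$$\mathrm{KL}(Q_0\,\|\,Q_\mu)\le\mu^2\sum_\pi\mathbb E_0M_\pi^2\le0.09 .$$

By Pinsker's inequality, the total variation distance is at most $1/4$.

*Conclusion.* Under the equal mixture of the two priors, the test that compares $\widehat{\mathrm{TTE}}$ with $\tau_0+\delta\mu/4$ errs with probability at least $3/8$. Under either prior, Chebyshev's inequality puts $\bar\theta$ within $\mu/4$ of its mean, except with probability at most $1600p/x\le9600/\psi<1/8$. Thus $|\widehat{\mathrm{TTE}}-\tau(\theta)|\ge\delta\mu/8$ with probability at least $1/4$. Lemma 6 gives

$$R\gtrsim\frac{Vx}{pn_c}\gtrsim\frac{V\psi}{n_c}.$$

Steps 2 and 3 show that $R\gtrsim\rho^2V\psi/n_c$ for every $\psi$. Together with Step 1, this gives $R\gtrsim\rho^2\mathcal R(A,\kappa)$, which is the lower bound in both theorems. ∎
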